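# A 1 − 1/e Threshold for Local Private-Coin Satellite Assignment When Only Final Choices Are Visible

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the satellite assignment model of Qu, Brown and Li, satellites talk only when they point at the same location, and other satellites learn of a choice when it becomes final. We study algorithms in this model whose number of rounds depends on the maximum degree $d$ of the visibility graph but not on the size of the constellation. For matching utilities and private randomness, we show that the expected efficiency ratio has a sharp threshold at $1-1/e$. Every fixed ratio below it is attainable in $O(\log d)$ rounds. Every fixed ratio strictly between $1-1/e$ and $1$ takes $d^{\Theta(1)}$ rounds, even with unique names and unlimited messages and computation. If the satellites also share a random seed, every fixed ratio above $\sqrt3/2$ still takes $d^{\Omega(1)}$ rounds.

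**Keywords:** submodular maximization, distributed algorithm, lower bound, bipartite matching

## 1. INTRODUCTION

A large Earth-observing constellation must decide, over slow links, where each of its members will point. Qu et al. [2015] posed this task as the maximization of a sum of submodular location utilities, and gave a distributed greedy algorithm with efficiency ratio $1/2$. Information travels in two ways in their algorithm. Satellites that pick the same location can talk, and a finalized choice changes the marginal utility seen by every satellite with that location in range. A satellite can therefore reach everyone around a location only by committing to it for good.

In this paper, we ask how far the ratio $1/2$ can be improved with these two channels. We consider *local* algorithms, whose running time depends only on the maximum degree $d$. Our hard instances are bipartite matching problems, so the obstacle is informational rather than computational.

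Better ratios are known in other settings. Qu et al. [2019] refined the greedy bound using curvature. The ratio $1-1/e$ is attainable centrally (Calinescu et al. [2011]) and can be approached over a connected network (Robey et al. [2019]). It is optimal for polynomial time unless P = NP (Khot et al. [2008]) and for polynomially many value queries (Mirrokni et al. [2008]). Neither hardness result applies to satellites with unlimited computation, and demand queries do give a better ratio (Feige and Vondrák [2010]).

Another line of work concerns the rounds needed for matching. If messages cross every edge in every round, any fixed ratio below $1$ takes $\Theta(\log d/\log\log d)$ rounds (Kuhn et al. [2016], Bar-Yehuda et al. [2017]). Randomized algorithms likewise need at most logarithmically many rounds with a blackboard or with demand queries (Dobzinski et al. [2014]). Lower bounds for those models are due to Alon et al. [2015], Braverman and Oshman [2017] and Mehra et al. [2026].

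**Contribution of the paper.** We show that with only the two channels above, local private-coin algorithms need $d^{\Omega(1)}$ rounds to reach any fixed ratio above $1-1/e$. This is exponentially more than with unrestricted communication. The constant is exact for matching instances: every smaller ratio is attained in $O(\log d)$ rounds without messages. We also prove a polynomial lower bound above $\sqrt3/2$ for algorithms with a shared seed.

Several ingredients come from earlier work. The triangular instance is from online matching (Karp et al. [1990]). Kapralov [2013] carried it over to streaming, and Feng and Niazadeh [2021] studied its $k$-stage form. Sparse layers are hidden behind dense ones in the round lower bounds above, and padding by a few high-degree vertices appears in Parnas and Ron [2007]. We neutralize names by adapting the Ramsey argument of Naor and Stockmeyer [1995] and the ordered lifts of Göös et al. [2013]. The new step is to show that final commitments force an online order on an instance that is entirely present from the start.

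Section 2 defines the model. Section 3 proves the threshold. Section 4 treats a shared seed, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 Problem Formulation

There are $N$ satellites and $M$ locations, with names $1,\dots,N$ and $1,\dots,M$. Satellite $s$ is assigned to at most one location in its range $R_s$. A profile $A$ has utility
$$U(A)=\sum_\ell U_\ell(S_\ell(A)),$$
where $S_\ell(A)$ is the set of satellites assigned to $\ell$. Each $U_\ell$ is nondecreasing and submodular, with $U_\ell(\emptyset)=0$. We write $A^*$ for an optimal profile.

The *visibility graph* joins $s$ to each $\ell\in R_s$. In a *matching instance*, $U_\ell(S)$ is $1$ if $S$ contains a neighbor of $\ell$, and $0$ otherwise. Then $U(A^*)$ is the size of a maximum matching.

### 2.2 Communication Model

Satellite $s$ initially knows $N$, $M$, a degree bound $d$, its own name, $R_s$, and $U_\ell$ for all $\ell\in R_s$. In a matching instance it thus knows the names of all neighbors of these locations. It has unlimited private random coins. A round has four steps.

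1. Each satellite may *visit* one location in its range.
2. Visitors of the same location exchange arbitrary messages.
3. A visitor may *finalize* at that location. This choice is permanent.
4. Each finalization at $\ell$ is announced, with an arbitrary message, to all neighbors of $\ell$.

A location is *marked* once some satellite has finalized there. The output $A$ is the set of finalized pairs.

A *$(d,T)$-algorithm* runs for $T\ge1$ rounds on every instance of maximum degree at most $d$, whatever $N$ and $M$ are. Its *efficiency* on a class of instances is the infimum of $\mathbb E\,U(A)/U(A^*)$ over that class.

*Remark 1.* The algorithm of Qu et al. [2015] uses exactly these channels. It evaluates marginal utilities using step 4 and draws its lottery in step 2.

Put $r=2T+2$. What happens at a vertex during $T$ rounds depends only on its named radius-$r$ ball and the coins in that ball.

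### 2.3 Near-Optimal Assignment in Polynomially Many Rounds

**Theorem 1** (Bar-Yehuda et al. [2017]). *Suppose every vertex can message all its neighbors in every round. For fixed $\epsilon>0$, a randomized algorithm finds a matching of expected size at least $1-\epsilon$ times the maximum in $O(\log d/\log\log d)$ rounds.*

**Corollary 1.** *For fixed $\epsilon>0$, some $(d,O(d^2\log^3d))$-algorithm has efficiency at least $1-\epsilon$ on matching instances.*

*Proof.* Apply Theorem 1 with $\epsilon/2$, and let $t=O(\log d)$ be its running time. The lowest-named neighbor of each location supplies that location's coins.

Run $t+1$ phases of $O(d^2\log^2 d)$ rounds. In every round, each satellite visits a uniformly random location in its range and reports all it knows. Two satellites with a common location meet in a given round with probability at least $d^{-2}$. By a union bound over $d^{O(t)}$ pairs, a given satellite collects its radius-$t$ ball and the coins in it with probability at least $1-\epsilon/2$, independently of those coins. It then finalizes at its partner in the matching, if it has one. □

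## 3. THE EFFICIENCY THRESHOLD

### 3.1 Main Result

**Theorem 2.** *Consider private-coin algorithms on matching instances.*

*(a) For every integer $k\ge2$ and every $\epsilon>0$ there is a constant $C$ such that, if $d\ge(CT)^{2\cdot3^k}$, every $(d,T)$-algorithm has efficiency at most*
$$1-(1-1/k)^k+\epsilon .$$

*(b) For every $\epsilon\in(0,1/2)$ there is a $(d,T)$-algorithm with $T=O(\epsilon^{-2}\log(d/\epsilon))$ and efficiency at least $1-1/e-\epsilon$. It sends no messages and observes only which locations are marked.*

Taking $k$ large in (a) and using Corollary 1, every fixed efficiency in $(1-1/e,1)$ takes $d^{\Theta(1)}$ rounds.

*Remark 2.* Part (a) also bounds algorithms for general submodular utilities, since these include matching instances. Part (b) is claimed only for matching instances. The instances in (a) are very large compared with $d$, so the result does not cover running times that grow with $N$.

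*Remark 3.* The idea of (a) is as follows. A satellite of type $j$ sees locations of levels $1,\dots,j$, and should take one of level $j$. Each level occupies a tiny part of its range compared with the preceding level. Until nearly all of level $i$ is marked, the satellite can neither find a higher level nor tell that it has one. Level $i$ therefore consumes all types $j\ge i$ at the same rate.

### 3.2 Construction of the Instances

A *blueprint* specifies integers $\Delta\le d$, a mass $\lambda_i$ for each location *level* $i$, and a mass $\mu_j$ for each satellite *type* $j$, with $\sum_j\mu_j\le2$. Each type has a random *pattern*, which gives each of the *ports* $1,\dots,d$ a level or leaves it empty. All masses and probabilities are rational, and
$$\sum_j\mu_j\,\mathbb E[\text{number of level-}i\text{ ports of type }j]=\Delta\lambda_i. \tag{1}$$

For suitably divisible $n$, define a random graph $G_n$ as follows. Take $n\lambda_i$ locations of level $i$. For each *color* $c\in\{1,\dots,\Delta\}$, take $n\mu_j/\Delta$ satellites of type $j$, with patterns in their exact proportions. Independently for each $c$ and $i$, join the level-$i$ ports of color $c$ to the level-$i$ locations by a uniformly random bijection.

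Every location has exactly one neighbor of each color. Levels, types, colors and ports are not given to the algorithm. Each color has mass at most $2/\Delta$, so
$$\text{the fraction of level-}i\text{ locations visited by their color-}c\text{ neighbor is at most }\frac{2T}{\Delta\lambda_i}. \tag{2}$$

As $n\to\infty$, the ball of fixed radius around a random vertex converges in total variation to a *limit tree*. This follows by exposing the bijections one pair at a time. In the limit tree, a level-$i$ location obtains its neighbor of each missing color by independently sampling a uniform level-$i$ port of that color. The other nonempty ports of that neighbor lead to new locations. We cut limit trees at depth $r+1$.

When the root is a satellite, the *branch* at port $m$ is the subtree behind that port, together with its coins. It may be empty. Given the root's pattern, the branches are independent, and the law of each unnamed branch depends only on its level and the root's color.

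For an edge $(s,\ell)$, let $\sigma(s,\ell)\in\{1,\dots,T,\infty\}$ be the round in which $\ell$ would be marked if $s$ stayed idle throughout. In a tree rooted at $s$, this is a function of the named branch and the name of $s$. We use the following fact repeatedly.

> (∗) Until $s$ first visits $\ell$, that branch evolves as if $s$ were idle. If $\sigma\ge t$ and $s$ has not visited $\ell$ before round $t$, then $s$ enters round $t$ having received nothing from the branch except the names of $\ell$ and its neighbors.

The *record* of a vertex lists, for each incident edge $(s,\ell)$, the rounds in which $s$ visits or finalizes at $\ell$, the round in which $\ell$ is marked, and $\sigma(s,\ell)$. It takes finitely many values and is determined by the named radius-$r$ ball and its coins.

The next lemma chooses names that do not help.

**Lemma 1.** *Fix a blueprint and a private-coin $(d,T)$-algorithm. There are a random named instance $\hat G$, consisting of a covering graph of some $G_n$ and isolated vertices, and a rule for naming limit trees, with the following properties.*

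*(i) Take a uniform vertex of $\hat G$ of a given level, or of a given type and color. The joint law of its unnamed radius-$r$ ball and its record is within $3/d$, in total variation, of that for the root of the corresponding limit tree.*

*(ii) For a root satellite of color $c$, the root's name depends only on $c$. The names in the branch at port $m$ depend only on $c$, $m$ and that branch. The names of the location at port $m$ and of its neighbors depend only on $c$ and $m$.*

*(iii) For a level-$i$ branch at any port of such a root, the law of $\sigma$ is within $1/d$ of its law on the color-$c$ edge of a root location of level $i$.*

*Proof.* **Keys.** Let $F$ be the free group on $a_1,\dots,a_\Delta$. Give each tree vertex $y$ a word $w(y)$, starting with the identity at the root. On moving from a color-$c$ satellite through its port $m$, multiply on the right by $a_c^m$. On moving in the reverse direction, multiply by $a_c^{-m}$. The *key* of a location $\ell$ is $w(\ell)$. The key of a color-$c$ satellite $s$ is $w(s)a_cw(s)^{-1}$.

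Along a path, consecutive satellites have different colors, and each internal satellite contributes a nonzero power of its generator. Hence distinct locations have distinct keys. If satellites $s$ and $s'$ have equal keys, they have the same color $c$, and $w(s)^{-1}w(s')$ commutes with $a_c$. It is then a power of $a_c$, which forces $s=s'$.

Only finitely many keys can occur up to depth $r+1$. We use these standard facts (Magnus et al. [1966], Deroin et al. [2014]):

- The lower central series of $F$ has trivial intersection, and the quotients of $F$ by its terms are torsion-free and nilpotent.
- Finitely generated torsion-free nilpotent groups are amenable and have a total order invariant under left and right multiplication.

Choose such a quotient $\Gamma$ in which those keys remain distinct. Order the vertices of a tree with locations first and satellites second, each by their keys in $\Gamma$. Moving the root multiplies all location keys on the left by one element, and conjugates all satellite keys by it. So this *canonical order* does not depend on the root.

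**The covering graph.** Choose $n$ so that radius-$r$ balls in $G_n$ are within $1/d$ of their limits. By amenability there is a finite $V\subset\Gamma$ in which all but a $1/d$ fraction of the elements $v$ are *interior*: $vg\in V$ for every word $g$ of length at most $rd$. Extend each partial map $v\mapsto va_c$ to a permutation $\pi_c$ of $V$.

The covering graph has vertices $(x,v)$ with $x\in G_n$ and $v\in V$. Join $(s,v)$ to $(\ell,\pi_c^m(v))$ whenever $s$ has color $c$ and has $\ell$ at port $m$. Order the locations first, by $v$, and then the satellites, by $va_cv^{-1}$, breaking ties arbitrarily. If $v$ is interior and the ball of $x$ is a tree, then the ball of $(x,v)$ is a copy of that tree in canonical order.

**Names.** Let $N=M$ be large. Consider subsets $X\subset\{1,\dots,N\}$ no larger than the maximum size of a radius-$r$ ball. For every ordered rooted tree with $|X|$ vertices, name it increasingly by $X$ and compute the law of the root's record. Classify $X$ by these laws, rounded finely enough to determine each within $1/d$ in total variation.

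The number of classes does not depend on $N$. Ramsey's theorem therefore gives, for large $N$, a set $H$ of any prescribed size in which all such subsets of equal size have the same class. Two namings of a ball from $H$ that induce the same order then give record laws within $1/d$.

Name the covering graph increasingly from $H$, and give the unused names to isolated vertices. Name limit trees by one fixed increasing map from the possible keys to $H$.

The three errors of $1/d$ give (i). For (ii), the root has key $a_c$, the location at port $m$ has key $a_c^m$, and its color-$c'$ neighbor has key $a_c^ma_{c'}a_c^{-m}$. For (iii), move the root to that location. The order is unchanged, so the law of $\sigma$ changes by at most $1/d$. The old root now has key $a_c$, whatever $m$ is, and $\sigma$ does not depend on anything behind it. □

Masses in $\hat G$ are numbers of vertices divided by $n|V|$. Bound (2) holds in $\hat G$ as well.

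### 3.3 Proof of Theorem 2

We first prove the bound in (a), and then show that its limit $1-1/e$ is tight.

**Proof of the bound.** Fix $\eta\in(0,1)$ and let $K=CT$ for a large integer $C$. Constants in $O(\cdot)$ depend only on $k$ and $\eta$. For $1\le i\le k$ put
$$D_i=K^{3^{k-i}},\qquad \nu_i=(1-1/k)^{i-1},\qquad \Delta=K^{3^k}.$$
It suffices to treat $d=\Delta^2$. Use the following blueprint.

- Levels and types $1,\dots,k$ have masses $\lambda_i=\mu_i=\nu_i/k$ for $i<k$, and $\lambda_k=\mu_k=\nu_k$. Thus $\sum_{j\ge i}\mu_j=\nu_i$.
- Each port of type $j\ge1$ independently has level $i$ with probability $D_i/d$ for each $i\le j$, and is otherwise empty.
- Type $0$ consists of *fillers*, of mass $1/\Delta$. Each filler port independently has level $i$ with probability $\mu_i-\nu_iD_i/\Delta$.

For large $C$ these are valid probabilities, and (1) holds.

Give weight $1/D_j$ to each edge between type $j$ and level $j$. These edges have total weight $\mu_j$, measured as a mass. In this subgraph the degrees on both sides are binomial with mean $D_j$. So the expected excess of a vertex's load over $1$ is at most $D_j^{-1/2}$. Removing the excess leaves a fractional matching. By integrality of bipartite matching, the optimum has expected mass at least
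$$1-2K^{-1/2}. \tag{3}$$

Let $u_i(t)$ be the expected fraction of level-$i$ locations in $\hat G$ that are unmarked after round $t$. Let $t_i$ be the first round with $u_i(t_i)<\eta$, or $T$ if there is none. The next three lemmas concern the limit tree rooted at a satellite $s$ of any fixed color.

**Lemma 2.** *For a level-$i$ branch at any port and $t\le T$,*
$$\Pr(\sigma>t)=u_i(t)+O(T/\Delta).$$
*In particular, $\Pr(\sigma\ge t_i)\ge\eta/2$ for large $C$.*

*Proof.* By Lemma 1(iii), we may work in the tree rooted at a level-$i$ location. There $\sigma$ equals the actual marking round unless the satellite on that edge visits the root. Apply Lemma 1(i) and (2). The last claim follows from $u_i(t_i-1)\ge\eta$. □

Say that $s$ *discovers* a location in round $t$ if it first visits the location in that round and the location is unmarked at the start of the round.

**Lemma 3.** *Let $i<k$. A root of type $j\ge1$ discovers in expectation $O(T/D_{i+1}^2)$ locations of level above $i$ by round $t_i$. A branch of level above $i$ has $\Pr(\sigma<t_i)=O(T/D_{i+1}^2)$.*

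*Proof.* For the first claim we may assume $j>i$. Fix a port $m$ and a round $t\le t_i$. Let $E$ be the event that $s$ would first visit $m$ in round $t$ if that port were nonempty and no announcement came from it. By (∗) and Lemma 1(ii), $E$ depends only on the other branches and the coins of $s$.

Discovery through $m$ in round $t$ is the intersection of $E$ with the independent event that the branch is nonempty and has $\sigma\ge t$. Given such a discovery, the level therefore exceeds $i$ with probability at most
$$\frac{\Pr(\text{level}>i)}{\Pr(\text{level}=i,\ \sigma\ge t)}\le\frac{kD_{i+1}/d}{\eta D_i/(2d)}=O(D_{i+1}^{-2}).$$
There are at most $T$ discoveries, which proves the first claim.

Every marked location has been discovered by some satellite. The fillers discover mass at most $T/\Delta$. The first claim and Lemma 1(i) thus give $1-u_h(t_i)=O(T/D_{i+1}^2)$ for $h>i$. Now apply Lemma 2. □

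Let $y_{ij}$ be the probability that a root of type $j$ finalizes at a level-$i$ location by round $t_i$.

**Lemma 4.** *For $j\ge i$, we have $|y_{ij}-y_{ii}|=O(C^{-1/2})$.*

*Proof.* Assume $j>i$. Form a hybrid tree from the type-$j$ tree as follows. Replace each branch of level above $i$ by an independent level-$i$ branch at the same port, conditioned on $\sigma\ge t_i$.

By (∗) and Lemma 1(ii), $s$ acts identically in the two trees through round $t_i$, and visits no replaced port, unless one of two events occurs in the original tree:

- some branch of level above $i$ has $\sigma<t_i$;
- $s$ discovers a location of level above $i$ by round $t_i$.

The expected number of branches of level above $i$ is at most $kD_{i+1}$. By Lemma 3, the two events have total probability $O(T/D_{i+1})=O(1/C)$.

Next compare the hybrid with the type-$i$ tree. Both have independent branches. At each port, the hybrid moves probability $\delta\le kD_{i+1}/d$ from the event "empty" to the event "level $i$ and $\sigma\ge t_i$", and leaves the conditional laws unchanged. Under type $i$, these events have probabilities at least $1/2$ and $\eta D_i/(2d)$. The $\chi^2$-divergence at one port is therefore at most
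$$\delta^2\left(2+\frac{2d}{\eta D_i}\right)=O\!\left(\frac1{dK}\right).$$
Since $1+\chi^2$ is multiplicative over independent coordinates, the divergence over all $d$ ports is $O(1/K)$. The total variation distance is $O(K^{-1/2})$. □

We can now prove (a). Average over colors and put $y_i=y_{ik}$. A satellite finalizes at most once, so $\sum_iy_i\le1$.

The expected mass of level $i$ that is marked after round $t_i$ is at most $\eta\mu_i$. Earlier marks come from types $j\ge i$ or from fillers. By Lemmas 1(i) and 4, the expected marked mass of level $i$ at the end is at most
$$\min\{\mu_i,\nu_iy_i\}+\eta\mu_i+O(C^{-1/2}).$$
For every $i$,
$$\min\{\mu_i,\nu_iy_i\}\le\nu_ky_i+(\nu_i-\nu_k)/k.$$
This is immediate for $i=k$. For $i<k$, the left side equals $\nu_i\min\{1/k,y_i\}$, and we split $\nu_i$ as $\nu_k+(\nu_i-\nu_k)$. Summing over $i$,
$$\sum_i\min\{\mu_i,\nu_iy_i\}\le\frac1k\sum_i\nu_i=1-(1-1/k)^k.$$

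The efficiency is at most the ratio of the expected utility to the expected optimum on $\hat G$. Using (3), and choosing $\eta$ small and then $C$ large, proves (a). □

**Proof of tightness.** The algorithm approximates the RANKING algorithm of Karp et al. [1990]. Its geometrically growing batches resemble those of Blelloch et al. [2012].

Let $P=\lceil2/\epsilon\rceil$, $\eta=\epsilon/8$, and
$$p_t=\min\{1,(\eta/d)(1+\eta)^{t-1}\}.$$
Let $J$ be the first index with $p_J=1$. There are $P$ phases of $J$ rounds each, so $T=O(\epsilon^{-2}\log(d/\epsilon))$.

1. Satellite $s$ draws a uniform phase $b_s\in\{1,\dots,P\}$.
2. For each $\ell\in R_s$, it tosses independent coins with success probabilities $p_1,\dots,p_J$. Let $e_{s\ell}$ be the index of the first success.
3. In round $t$ of phase $b_s$, if $s$ has not finalized, it finalizes at the lowest-named unmarked $\ell$ with $e_{s\ell}=t$, if there is one.

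When several satellites finalize at one location, call all but one of them *wasted*. Let $W$ be the number of wasted satellites.

*Few satellites are wasted.* Fix $s$, its phase, and all coins of other satellites. Consider the execution without $s$. Let $f_t$ be the number of unmarked locations in $R_s$ at the start of round $t$ of that phase, and let $f_{J+1}$ be the number at its end.

The true execution agrees with this one until $s$ finalizes. So $s$ reaches round $t$ unfinalized with probability $Q_t=\prod_{t'<t}(1-p_{t'})^{f_{t'}}$. The probability that $s$ collides with another satellite is at most
$$\begin{aligned}\sum_{t=1}^JQ_tp_t(f_t-f_{t+1})&\le p_1f_1+\sum_{t=2}^Jf_t(Q_tp_t-Q_{t-1}p_{t-1})\\&\le p_1f_1+\eta\sum_{t=2}^Jf_{t-1}p_{t-1}Q_t\\&\le p_1|R_s|+\eta\sum_{t=2}^J(Q_{t-1}-Q_t).\end{aligned}$$
The second line uses $p_t\le(1+\eta)p_{t-1}$ and the monotonicity of $f$ and $Q$. The third uses $fp(1-p)^f\le1-(1-p)^f$.

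The last sum is at most the probability that $s$ finalizes. Exactly $U(A)+W$ satellites finalize, and by König's theorem there are at most $d\,U(A^*)$ edges. Summing over $s$ gives $\mathbb EW\le2\eta U(A^*)+\eta\,\mathbb EW$. Hence
$$\mathbb EW\le4\eta\,U(A^*). \tag{4}$$

*Comparison with a sequential scan.* Scan the edges in lexicographic order of $(b_s,e_{s\ell},\ell,s)$, adding an edge whenever both ends are free. Let $I$ be the resulting matching.

Compare the scans with and without one satellite. By induction on the edges, their sets of free vertices always differ in exactly one vertex: the scan with the satellite has either one more free satellite or one fewer free location. So adding a satellite never delays the matching of a location, and it enlarges the matching by at most one.

With the wasted satellites deleted, the scan reproduces the algorithm's choices. Indeed, in each round the remaining satellites that finalize take distinct locations, and each takes its first available one. Therefore $U(A)\ge|I|-W$.

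*The size of $I$.* We use the argument of Devanur et al. [2013]. Let $g(b)=e^{b/P-1}$. For each $(s,\ell)\in I$, credit $g(b_s)$ to $s$ and $1-g(b_s)$ to $\ell$.

Take an edge $(s,\ell)$ of a maximum matching, and fix all randomness except $b_s$. Let $b$ be the phase in which $\ell$ is matched in the scan without $s$, or $P$ if it is not matched. Then $\ell$ always receives at least $1-g(b)$. Moreover, $s$ is matched whenever $b_s<b$, since otherwise both ends of $(s,\ell)$ would be free when it is scanned. The expected credit of the pair is thus at least
$$1-g(b)+\frac1P\sum_{b'=1}^{b-1}g(b')\ \ge\ 1-g(b)+g(b-1)-\frac1e\ \ge\ 1-\frac1e-\frac1P.$$
So $\mathbb E|I|\ge(1-1/e-1/P)\,U(A^*)$. Together with (4), this proves (b). □

## 4. CASE STUDY: A SHARED RANDOM SEED

Suppose now that all satellites share a random seed that is independent of the instance. They can then agree on a random order of the locations, and Lemma 1 no longer applies. Near-optimal assignment nevertheless remains slow.

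**Theorem 3.** *For every $\epsilon>0$ there is a constant $C'$ such that, if $d\ge C'T^8$, every $(d,T)$-algorithm with a shared seed has efficiency at most $\sqrt3/2+\epsilon$ on matching instances.*

*Proof.* Fix $\eta\in(0,1)$, and put $K=CT^2$, $\Delta=K^2$ and $d=2K^4$. Here $o(1)$ denotes a quantity that tends to $0$ as $C\to\infty$, uniformly in $T$ and the algorithm.

**The instance.** Take $\lambda_1=\mu_1=\mu_2=1/2$ and $\lambda_2=K$, with the following patterns.

- Each port of type $1$ independently has level $1$ with probability $K/d$, and is otherwise empty.
- Type $2$ has the same pattern, except that one uniformly random port is overwritten by level $2$. Call this port *hidden*.
- Fillers have mass $1/K$ and independent ports, with probabilities determined by (1). These are nonnegative and sum to at most $K\Delta(K+1/2)/d\le1$.

As in (3), type $1$ can be matched almost entirely to level $1$. The location at a hidden port has another type-$2$ neighbor with probability at most $1/(2K)$. So the optimum has expected mass $1-o(1)$.

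Name $G_n$ uniformly at random, with $n$ large. It suffices to bound the expected utility for each fixed seed. Up to an error of $1/d$, we may use limit trees with independent uniform names, extending the algorithm's local rules arbitrarily to repeated names.

Let $\xi$ be the probability that a type-$2$ satellite fails to finalize at its hidden port. The utility has expected mass at most $1-\xi/2+o(1)$, so we need a lower bound on $\xi$.

**Exposure times.** The *list* $z$ of a location consists of its name and the names $z_1,\dots,z_\Delta$ of its neighbors, in color order. Let $\tau(z)$ be the first round after which a level-$1$ location with list $z$ is unmarked with probability below $\eta$. If there is no such round, let $\tau(z)=T$. Put $\Phi(t)=\Pr(\tau(z)\le t)$.

Call $(c,z)$ *good* if a level-$1$ branch with list $z$, at a color-$c$ root, has $\Pr(\sigma\ge\tau(z))\ge\eta/2$. If $(c,z)$ is not good, then a level-$1$ location with list $z$ is visited by its color-$c$ neighbor with probability at least $\eta/2$. By (2) and Markov's inequality, $(c,z)$ is good with probability $1-o(1)$.

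**The hybrid.** Take a type-$2$ root with uniform color $c$ and name $a$. Let $z$ be the list at its hidden port, so that $z_c=a$. Only an $O(1/K)$ fraction of level $2$ is ever marked. With (2), this shows that the hidden branch has $\sigma=\infty$ with probability $1-o(1)$.

Replace the hidden branch by a level-$1$ branch with the same list, conditioned on $\sigma\ge\tau(z)$ if $(c,z)$ is good. Condition on $c$, $a$ and $\tau(z)=t$, and write $\theta_t=\Pr(\tau(z)=t\mid c,a)$. Relative to the law of one branch of a type-$1$ root, the replacement has a density
$$f\le \frac{2d}{\eta K\theta_t}.$$

The hidden port is uniform. So the hybrid's branches $B_1,\dots,B_d$ have density $d^{-1}\sum_mf(B_m)$ relative to those of a type-$1$ root. This density has variance at most $2/(\eta K\theta_t)$. Also, the hybrid root visits the replaced port with probability
$$\frac1d\sum_m\mathbb E\big[f(B_m)\mathbf 1\{\text{the root visits }m\}\big]\le\frac{2T}{\eta K\theta_t},$$
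where the expectation is under type $1$. Averaged over $t$ with weights $\theta_t$, both the total variation distance and the visit probability are $o(1)$.

For $t<T$, let $Y_{c,a}(t)$ be the probability that a type-$1$ root with color $c$ and name $a$ has finalized by round $t$. Put $Y_{c,a}(T)=1$. By (∗), with probability $1-o(1)$ the type-$2$ root acts as in the hybrid through round $\tau(z)$ and does not visit its hidden port. In that case it fails if it has finalized by round $\tau(z)$, or if $\tau(z)=T$. Hence
$$\xi\ge\mathbb E\,Y_{c,a}(\tau(z))-o(1).$$

The coordinates of $z$ are independent, so for each $t$,
$$\sum_c\operatorname{Var}\big(\Pr(\tau=t\mid z_c)\big)\le1.$$
For uniform $c$, the joint law of $\tau(z)$ and $(c,a)$ is therefore within $T/\sqrt\Delta=o(1)$ of the product of its marginals. Writing $Y=\mathbb E\,Y_{c,a}$, we obtain
$$\xi\ge\sum_t\Pr(\tau=t)\,Y(t)-o(1). \tag{5}$$

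**Counting marks.** After round $t<T$, the expected marked fraction of level $1$ is at least $\Phi(t)-\eta$. Types $1$ and $2$ and the fillers can account for at most $Y(t)+\xi+o(1)$. Thus
$$Y(t)\ge(\Phi(t)-\xi)_+-\eta-o(1),$$
and this also holds for $t=T$. Substituting in (5),
$$\xi+\eta+o(1)\ \ge\ \sum_t\Pr(\tau=t)(\Phi(t)-\xi)_+\ \ge\ \int_0^1(x-\xi)_+\,dx=\frac{(1-\xi)^2}{2}.$$

The function $\xi-(1-\xi)^2/2$ vanishes at $2-\sqrt3$ and has derivative at least $1$ on $[0,1]$. So $\xi\ge2-\sqrt3-\eta-o(1)$, and the efficiency is at most $\sqrt3/2+\eta/2+o(1)$. Choose $\eta$ small and then $C$ large. □

## 5. CONCLUSION

When satellites talk only at a common location and see only final choices, local private-coin algorithms need polynomially many rounds in $d$ to reach any fixed efficiency above $1-1/e$. On matching instances, logarithmically many rounds suffice below that value.

Three questions remain open: i) whether $1-1/e$ can be approached in $d^{o(1)}$ rounds for all submodular utilities; ii) where between $1-1/e$ and $\sqrt3/2$ the threshold for matching with a shared seed lies; iii) whether bounded messages lead to the same barrier on constellations of size polynomial in $d$.
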